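\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem*{Remark}{Remark}

\def\GG{\mathcal{G}}
\def\HH{\mathcal{H}}
\def\TT{\mathcal{T}}
\def\QQ{\mathcal{Q}}
\def\BB{\mathcal{B}}
\def\EE{\mathcal{E}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Robust nonparametric detection of objects\\ on irregular planar screens}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Maximum Cluster Test thresholds a noisy image and reports an object when a large black cluster appears. Langovoy and Wittich proved that on the triangular lattice this test is consistent at every noise level and has exponentially small errors. We show that no lattice is needed. The same conclusions hold on every planar graph whose balls of radius $r$ contain at most $r^{2+o(1)}$ pixels, without periodicity, symmetry or stationarity. On a screen with $M$ pixels, the object only has to contain a triangulated square with side of order $\sqrt{\log M}$. The growth exponent two is exact: for each $\gamma>2$ there are planar screens of growth $O(r^\gamma)$ on which, at a fixed noise level, the test has no power against an object of polynomial size.

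The main step is an estimate for site percolation. In a planar graph of bounded degree with $n$ sites, clusters at any parameter $p<1/2$ have radius at most $n^{1/2-\eta}$ with high probability, where $\eta>0$ depends only on $p$ and the degree bound.
\end{abstract}

\section{Introduction}

Suppose that a picture is recorded by $M$ noisy pixels, and that we have to decide whether it shows anything. Neither the shape of the possible object nor the law of the noise is known. \citet{LW} proposed to colour every pixel black or white by thresholding, and to report an object if the largest black cluster is too large. Their main theorem concerns an $N\times N$ piece of the triangular lattice. It says that, for symmetric non-degenerate noise of any level, the test detects objects containing a square of side $K_0\log N$, and that both error probabilities are exponentially small.

The lattice enters through its critical probability $p_c=1/2$. Under heavy noise, a background pixel is black with probability only slightly less than $1/2$, and the test works because this is still subcritical. Langovoy and Wittich formulate the detection problem for a general planar graph and ask how the performance depends on that graph. The question matters whenever the pixels are not laid out periodically, as in a retina, an array with displaced sensors, or a map divided into districts.

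In this paper we determine which bounds on volume growth make their theorem true for all planar graphs that obey them. If balls of radius $r$ have at most $r^{2+o(1)}$ pixels, it holds at every noise level (Theorem~\ref{main}). If growth of order $r^\gamma$ is allowed for some $\gamma>2$, it fails (Theorem~\ref{converse}). In the positive result, the side of the square is reduced from order $\log M$ to order $\sqrt{\log M}$, and the noise need not be symmetric or identically distributed. The test itself is unchanged.

Earlier studies of this test use periodic lattices. See \citet{LWsquare} for the square lattice, \citet{LHS} for greyscale objects, and \citet{AG} for a detailed analysis on $\mathbb Z^d$. On such lattices the order $\sqrt{\log M}$ can be read off from standard supercritical estimates, so the new point is the generality of the screen. Irregular positions have been treated by scan statistics, which require a class of shapes to scan over \citep{ACD}.

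The classical proofs that $p_c=1/2$ and that subcritical clusters have exponential tails rely on periodicity \citep{Kesten}. \citet{Benjamini} conjectured that the value $1/2$ keeps its role for much more general planar triangulations. \citet{Peled} proved statements of this kind with a small universal constant in place of $1/2$, and \citet{GHZ} obtained $p_c\ge1/2$ for unimodular, invariantly amenable planar graphs. The work closest to ours is recent. \citet{OpenAI} found an orthogonality identity for percolation at $1/2$ on any finite triangulation, and the preprint \citet{Flows} bounds circuit probabilities in triangulated annuli by means of electrical flows. Our Proposition~\ref{crossing} is an estimate of this type, derived from that identity, and we claim no novelty for it.

Such estimates are useful when effective resistances are large. Our hypothesis does not guarantee this, since a graph of growth $r^2\log^2r$ can already be transient. Our main contribution is Proposition~\ref{radius}, which gains a power of $n$ as soon as $p<1/2$. We discard the sites that a cluster is very unlikely to reach, and represent the remaining graph by a circle packing. At most scales, each remaining site must have a relatively large disc nearby. It follows that the small discs cover very little area, and this makes the graph short.

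Section~2 describes the model and the percolation tools. Section~3 states and proves the consistency theorem. Section~4 shows that the exponent two cannot be increased, and Section~5 comments on the algorithm. Three auxiliary lemmas are proved in the Appendix.

\section{Detection and percolation}

\subsection{Percolation theory}

We speak of the \emph{sites} and \emph{bonds} of a graph. Graphs are finite and simple unless stated otherwise. We write $d$ for the graph distance and $\BB(s,r)$ for the set of sites within distance $r$ of $s$. Under $P_p$, the sites are independently black with probability $p$ and white otherwise. A \emph{cluster} is a connected component of the black sites, and $C(s)$ is the cluster of $s$, empty if $s$ is white. We use the following known facts.

\begin{enumerate}
\item[(P1)] Two decreasing events are positively correlated \citep{Harris}.
\item[(P2)] Let $F$ be an increasing event. Suppose that a randomized algorithm decides $F$ by revealing colours one at a time, and that under $P_q$ it reveals each given site with probability at most $\delta$. Then
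\[
P_q(F)\bigl(1-P_q(F)\bigr)\le \delta\,\frac{d}{dq}P_q(F).
\]
This is the inequality of \citet{OSSS} combined with Russo's formula.
\item[(P3)] Let the boundary cycle of a triangulated disc be the union of four consecutive paths, called left, top, right and bottom. Every left--right path meets every top--bottom path. In every colouring there is a black left--right path or a white top--bottom path. This is the Hex lemma; see \citet[Chapter~2]{Kesten}.
\end{enumerate}

\subsection{The detection problem on a general screen}

A \emph{screen} is a planar graph $\GG$ with $M\ge2$ sites. The object is a set $\GG_0$ of sites, and we observe
\[
Y(s)=\mathbf 1_{\GG_0}(s)+\sigma\eps(s),\qquad s\in\GG .
\]
We test $\mathbf H_0:\GG_0=\emptyset$ against $\mathbf H_1:\GG_0\ne\emptyset$. A site is coloured black if $Y(s)>1/2$.

\medskip
\noindent\textbf{Noise Properties.} The variables $\eps(s)$ are independent, and there is $p\in(0,1/2)$ such that
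\begin{equation}\label{noise}
P\bigl(\sigma\eps(s)>1/2\bigr)\le p,\qquad P\bigl(\sigma\eps(s)\le-1/2\bigr)\le p\qquad\text{for all }s .
\end{equation}

Thus each site receives the wrong colour with probability at most $p$. The noise of \citet{LW} satisfies \eqref{noise} for every $\sigma>0$, by their Proposition~1. Large $\sigma$ corresponds to $p$ close to $1/2$.

\subsection{Volume growth and the significance of the exponent two}

\begin{Definition}
Let $V:\{1,2,\dots\}\to[3,\infty)$ be nondecreasing. A screen has \emph{growth $V$} if $|\BB(s,r)|\le V(r)$ for all $s$ and $r$. The \emph{dimension} of $V$ is
\[
\dim V=\liminf_{r\to\infty}\frac{\log V(r)}{\log r}.
\]
\end{Definition}

All degrees in such a screen are at most $\Delta=V(1)$. Suppose that the sites are points of the plane at mutual distance at least one, and that the bonds have bounded length. Comparing areas then gives growth $Ar^2$. This covers the triangular lattice, the square grid with an arbitrarily chosen diagonal in each cell, and Delaunay triangulations of point sets that are uniformly separated and have no large gaps.

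\section{The Maximum Cluster Test and consistency}

\begin{Definition}[The Maximum Cluster Test]
Let $T$ be the number of sites in the largest cluster. The test with critical size $\phi$ rejects $\mathbf H_0$ when $T\ge\phi$. Its errors of type I and type II are denoted by $\alpha$ and $\beta$.
\end{Definition}

\begin{Definition}[The Bulk Condition]
The object \emph{contains a square of side $\rho$} if some subgraph $\QQ$ of $\GG$, with all its sites in $\GG_0$, is a triangulated disc with four sides as in (P3), such that opposite sides are at distance at least $\rho$ in $\QQ$, and $|\QQ|\le\rho^3$.
\end{Definition}

\begin{Remark}
On the triangular lattice, or on a grid with arbitrary diagonals, a block of $(\rho+1)\times(\rho+1)$ sites is such a square for $\rho\ge3$. The screen does not have to be triangulated outside $\QQ$.
\end{Remark}

Throughout this section, $c$ and $C$ are positive constants that depend only on the degree bound $\Delta\ge3$ and may change from line to line.

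\begin{Theorem}\label{main}
Let $0<p<1/2$ and suppose that $\dim V\le2$. There are positive constants $K_0,K_1,C_1,C_2$, depending only on $V$ and $p$, such that the following holds for every screen of growth $V$, all noise satisfying \eqref{noise}, and every $\phi\ge K_0\log M$.
\begin{enumerate}
\item The type I error satisfies $\alpha\le\exp(-C_2\phi)$.
\item If the object contains a square of side $\rho\ge K_1\sqrt\phi$, the type II error satisfies $\beta\le\exp(-C_1\rho)$.
\end{enumerate}
The same is true under the weaker assumption $\dim V<2+c\,(1/2-p)^C$.
\end{Theorem}

\begin{Remark}
With $\phi=K_0\log M$, squares of side $K\sqrt{\log M}$ are detected consistently for a large constant $K$. For Gaussian noise on a lattice, no test does this when $K$ is small \citep[Proposition~1]{ACD}.
\end{Remark}

The proof proceeds through four propositions. The first concerns $p=1/2$. Let $\TT$ be a triangulation of the sphere, let $A,B$ be disjoint, nonempty, connected sets of sites, and let $W$ be the set of all other sites. A \emph{crossing} is a path from $A$ to $B$ whose inner sites lie in $W$. It is called black, or white, if all its inner sites have that colour. The \emph{energy} of a function $f$ on the sites is $\EE(f)=\sum_{uv}(f(u)-f(v))^2$, summed over the bonds.

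\begin{Proposition}\label{crossing}
Suppose that $f=0$ on $A$, $f=1$ on $B$, and $\EE(f)\le1/30$. Then
\[
P_{1/2}(\text{there is a black crossing})\le1-2^{-15}.
\]
\end{Proposition}

\begin{proof}
No bond joins $A$ to $B$, because $\EE(f)<1$. Let $X$ be the number of clusters of the graph induced on $W$ that are adjacent to both $A$ and $B$. Explore the clusters of $W$ in a fixed order, each with its white boundary, until one such cluster is found, and choose a crossing $\pi_0$ through it. A second such cluster consists of unexplored sites, whose colours are still fair and independent. It contains a crossing that avoids the inner sites of $\pi_0$. Lemma~\ref{slit} therefore gives
\begin{equation}\label{two}
P_{1/2}(X\ge2)\le 11\,\EE(f)<1/2 .
\end{equation}

We now split the boundary of $A$, following an idea of \citet{GHZ}. Contract a spanning tree of $A$ to a point. The bonds from $A$ to $W$ are cyclically ordered around this point. For a set $I$ of these bonds, let $u(I)$ be the probability that no black crossing starts with a bond of $I$. By (P1), $u(I\cup I')\ge u(I)u(I')$. Also $u(I)\ge1/2$ if $I$ is a single bond.

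Suppose that the proposition fails, so that $u<2^{-15}$ for the set of all these bonds. Add consecutive bonds to an interval until its value of $u$ is at most $1/8$; the value is then greater than $1/16$. After $k\le3$ such intervals have been formed, the remaining bonds have $u\le16^k2^{-15}\le1/8$. We thus obtain four consecutive intervals $I_1,\dots,I_4$ with $u(I_k)\le1/8$.

By symmetry of the colours, with probability at least $1/2$ there are black crossings starting with some $e_1\in I_1$ and $e_3\in I_3$, and white crossings starting with some $e_2\in I_2$ and $e_4\in I_4$. If the two black crossings lay in one cluster, we would have a cycle through the contracted point, using $e_1$, $e_3$ and otherwise only black sites of $W$. This cycle would separate $e_2$ from $e_4$. That is impossible, since the two white crossings are joined through $B$. Hence $P_{1/2}(X\ge2)\ge1/2$, contrary to \eqref{two}.
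\end{proof}

Next, let $\TT$ have degrees at most $4\Delta$, and fix a face. By the circle packing theorem \citep{Koebe}, the sites can be represented by closed discs $D_u$ in the plane, with centres $z_u$, radii $r_u$ and disjoint interiors, so that two discs touch exactly when their sites are neighbours. We may take the discs of the fixed face, called the \emph{outer discs}, to have radius one, and all other discs to lie in the bounded gap between them. The packing has three properties.

\begin{enumerate}
\item[(C1)] \emph{There is $\kappa=\kappa(\Delta)\ge1$ with $r_u\le\kappa r_v$ for all neighbours $u,v$.} This is the ring lemma of \citet{RS}. To apply it to the outer discs, surround them by three more discs, as in the packing of the octahedron.
\item[(C2)] \emph{The discs that meet a connected subset of the plane form a connected set of sites.} Indeed, each gap of the packing is bounded by three mutually touching discs.
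\item[(C3)] \emph{If $u\ne w$, then $r_u\le10\kappa^2\dist(z_w,D_u)$.} To see this, put $t=\dist(z_w,D_u)\ge r_w$. By (C2), some simple path from $u$ to $w$ uses only discs within distance $t$ of $z_w$. If $r_u>10\kappa^2t$, then by (C1) this path begins with three discs of radius greater than $10t$. They contain three discs of radius $10t$ with disjoint interiors and with centres within $11t$ of $z_w$. But two of these centres are at distance at most $11\sqrt3\,t<20t$.
\end{enumerate}

Let $\Lambda$ be a large constant. A \emph{scale} of a site $w$ is an integer $j\ge1$ with $\Lambda^{-j}\ge r_w$. For such $j$, let $A_j(w)$ be the set of sites whose discs meet $\{|z-z_w|\le\Lambda^{-j}\}$, and $B_j(w)$ the set of sites whose discs meet $\{|z-z_w|\ge\Lambda^{1-j}\}$. Both sets are connected by (C2). The first contains $w$ and the second contains the outer discs. The remaining sites form the set $W_j(w)$; their discs lie in the open annulus between the two circles.

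Let $F_j(w)$ be the event that there is a black crossing from $A_j(w)$ to $B_j(w)$. For fixed $w$, the sets $W_j(w)$ are disjoint, so these events are independent. Given $\theta\in(0,1)$, call the scale $j$ \emph{fine} if $r_u\le\theta\Lambda^{-j}$ for all $u\in W_j(w)$, and \emph{coarse} otherwise.

\begin{Proposition}\label{annuli}
One can choose $\Lambda=\Lambda(\Delta)$, and $\theta=c\,(1/2-p)^C$ for $0<p<1/2$, so that for every site $w$ and every scale $j$ of $w$:
\begin{enumerate}
\item $A_j(w)$ and $B_j(w)$ are disjoint, and $P_{1/2}(F_j(w))\le1-2^{-15}$;
\item if $j$ is fine, then $P_p(F_j(w))\le\Lambda^{-25}$.
\end{enumerate}
\end{Proposition}

\begin{proof}
(1) Put $s=\Lambda^{-j}$, $\kappa_1=1+20\kappa^2$ and $t_u=\max\{\dist(z_w,D_u),r_w\}$. Take $\Lambda\ge2\kappa_1^2$. By (C3), every point of $D_u$ is within $\kappa_1t_u$ of $z_w$. Thus $t_u\le s$ on $A_j(w)$ and $t_u\ge\Lambda s/\kappa_1$ on $B_j(w)$. In particular these sets are disjoint, and the function
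\[
f(u)=\min\Bigl\{1,\frac{\log_+(t_u/s)}{\log(\Lambda/\kappa_1)}\Bigr\}
\]
equals $0$ on the first and $1$ on the second.

For a bond $uv$ with $t_u\le t_v$ we have $t_v\le t_u+2r_u\le\kappa_1t_u$, and so $\log(t_v/t_u)\le2r_u/t_u$. The bond contributes to the energy only if $s/\kappa_1<t_u<\Lambda s/\kappa_1$. For any $t>0$, the discs with $t\le t_u<2t$ lie within $2\kappa_1t$ of $z_w$, so the sum of $r_u^2/t_u^2$ over them is at most $4\kappa_1^2$. Hence
\[
\EE(f)\le \frac{C\log\Lambda}{\log^2(\Lambda/\kappa_1)} .
\]
Fix $\Lambda$ so large that this is at most $1/30$, and apply Proposition~\ref{crossing}.

(2) Choose a circle around $z_w$ with radius uniform in $(\kappa_1s,2\kappa_1s)$. It separates the discs of $A_j(w)$ from those of $B_j(w)$. Reveal all sites whose discs meet the circle, and then keep revealing the neighbours in $W_j(w)$ of revealed black sites. Every crossing has an inner site whose disc meets the circle, so this algorithm decides $F_j(w)$.

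Let $u\in W_j(w)$, so that $r_u\le\theta s$. The circle passes within $\sqrt\theta s$ of $z_u$ with probability at most $2\sqrt\theta$. Suppose it does not, and that $u$ is revealed. Then a path that is black except possibly at $u$ leads from $u$ to a disc meeting the circle. Hence $F_i(u)$ occurs for every $i$ with $\theta s\le\Lambda^{-i}\le\sqrt\theta s/\Lambda$. There are at least $\frac12\log_\Lambda(1/\theta)-2$ such $i$. By part (1), independence and monotonicity, $u$ is revealed with probability at most $\delta=C\theta^c$ under every $P_q$ with $q\le1/2$.

By (P2), the logarithm of the odds of $F_j(w)$ has derivative at least $1/\delta$ on $[p,1/2]$. At $1/2$ the odds are at most $2^{15}$. Therefore
\[
P_p(F_j(w))\le2^{15}\exp\bigl(-(1/2-p)/\delta\bigr),
\]
which is at most $\Lambda^{-25}$ for a suitable $\theta$ of the stated form.
\end{proof}

We come to the main estimate. It makes no assumption on growth.

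\begin{Proposition}\label{radius}
Let $0<p<1/2$. There are $\eta=c\,(1/2-p)^C$ and $n_0=n_0(p,\Delta)$ with the following property. If $n\ge n_0$, if $\HH$ is a planar graph with at most $n$ sites and degrees at most $\Delta$, and if $x\in\HH$, then
\[
P_p\bigl(C(x)\text{ contains a site $v$ with }d(x,v)\ge n^{1/2-\eta}\bigr)\le n^{-2}.
\]
\end{Proposition}

\begin{proof}
\emph{Step 1: pruning.} As long as the current graph has a site that belongs to the cluster of $x$ with probability less than $n^{-3}$, delete one such site. The probabilities are recomputed after each deletion. For large $n$, the site $x$ is never deleted. Each deletion changes the cluster of $x$ with probability less than $n^{-3}$. So, with probability at least $1-n^{-2}$, the original cluster is contained in the final graph $\HH'$, which is connected. Distances in $\HH'$ are at least those in $\HH$. It is therefore enough to prove the deterministic statement
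\begin{equation}\label{goal}
d_{\HH'}(x,v)<n^{1/2-\eta}\qquad\text{for all }v\in\HH'.
\end{equation}

We may assume $|\HH'|\ge3$. Extend $\HH'$ to the triangulation $\TT$ of Lemma~\ref{triangulate}, which preserves distances from $x$. Pack $\TT$ so that $D_x$ is an outer disc, and colour all its sites according to $P_p$.

\emph{Step 2: few scales are fine.} Every site $w$ of $\TT$ belongs to $\HH'$ or has a neighbour in $\HH'$. With probability at least $n^{-3}$, it is therefore joined to $x$ by a path that is black except possibly at $w$. Such a path makes $F_j(w)$ occur for every scale $j$ of $w$. By independence,
\begin{equation}\label{product}
\prod_jP_p(F_j(w))\ge n^{-3}.
\end{equation}
Put $m=\lceil\frac18\log_\Lambda n\rceil$, and note that $\Lambda^{-25m}<n^{-3}$. Applying the two parts of Proposition~\ref{annuli} to \eqref{product}, we find that
\begin{equation}\label{few}
r_w\ge n^{-C},\qquad\text{and $w$ has fewer than $m$ fine scales.}
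\end{equation}

\emph{Step 3: distances and radii.} Fix $v\in\HH'$ and draw a ray from $z_v$ in a uniformly random direction. By (C2), the discs it meets form a connected set. This set contains $v$ and an outer disc, so it has at least $d_\TT(x,v)$ elements. For $w\ne v$, the ray meets $D_w$ with probability $\pi^{-1}\arcsin(r_w/|z_w-z_v|)$. Taking expectations,
\begin{equation}\label{ray}
d_{\HH'}(x,v)=d_\TT(x,v)\le1+\sum_{w\ne v}\frac{r_w}{|z_w-z_v|}.
\end{equation}
We have $n^{-C}\le|z_w-z_v|\le2$. Hence the sites $w\ne v$ fall into at most $C\log n$ groups
\[
S_i=\{w:\ \Lambda^{-i-1}<|z_w-z_v|\le\Lambda^{-i}\},\qquad i\ge-1 .
\]
Fix $i$ and put $\ell=\Lambda^{-i}$. The discs of $S_i$ lie within $2\ell$ of $z_v$, so $\sum_{S_i}r_w^2\le4\ell^2$. Let $S\subset S_i$ consist of the sites with $r_w\le\ell\Lambda^{-2m-1}$. The other sites satisfy
\begin{equation}\label{large}
\sum_{w\in S_i\setminus S}\frac{r_w}{\ell}\le\Lambda^{2m+1}\sum_{w\in S_i}\frac{r_w^2}{\ell^2}\le Cn^{1/4}.
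\end{equation}

\emph{Step 4: the small discs have little area.} This step is a finite version of the principle that mean porous sets have dimension less than two \citep{KR}. Let $w\in S$. The $2m$ integers $i+2,\dots,i+2m+1$ are scales of $w$. By \eqref{few}, at least $m$ of them are coarse. For each of these coarse scales $j$, choose a witness $u\in W_j(w)$ with $r_u>\theta\Lambda^{-j}$. Different scales have different witnesses.

Put $\lambda=2\Lambda/\theta$ and $k=\lfloor m/(2\lambda^2)\rfloor$, which is positive for large $n$. Call a sequence of sites $(u_1,\dots,u_{k+1})$ a \emph{chain} if $D_{u_1}$ lies within $2\ell$ of $z_v$ and, for each $a\le k$, the disc $D_{u_{a+1}}$ lies within $\lambda r_{u_a}$ of $z_{u_a}$. Sum successively over $u_{k+1},u_k,\dots,u_1$, comparing areas each time. This gives
\[
\sum_{\text{chains}}r_{u_{k+1}}^2\le4\ell^2\lambda^{2k}.
\]

Now take any $k$ witnesses $u_1,\dots,u_k$ of a site $w\in S$, with scales $j_1<\dots<j_k$, and put $u_{k+1}=w$. Both $D_{u_a}$ and $D_{u_{a+1}}$ lie within $\Lambda^{1-j_a}$ of $z_w$. Moreover, $\Lambda^{1-j_1}\le\ell$ and $2\Lambda^{1-j_a}\le\lambda r_{u_a}$. So this sequence is a chain. Hence each $w\in S$ is the end of at least $\binom mk\ge(m/k)^k\ge(2\lambda^2)^k$ chains, and
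\[
\sum_{w\in S}r_w^2\le4\ell^22^{-k}\le8\ell^2n^{-4\eta},
\qquad\text{where }\ \eta=\frac{\log2}{64\lambda^2\log\Lambda}.
\]
This $\eta$ has the stated form and is less than $1/8$. Since $|\TT|\le(1+\Delta)n$, the Cauchy--Schwarz inequality gives $\sum_{w\in S}r_w/\ell\le Cn^{1/2-2\eta}$. Together with \eqref{ray} and \eqref{large}, this yields
\[
d_{\HH'}(x,v)\le Cn^{1/2-2\eta}\log n ,
\]
and \eqref{goal} follows for large $n$.
\end{proof}

We can now replace the exponential tail bound of \citet{AN}, on which the proof of Langovoy and Wittich rests. A volume bound at one radius is enough.

\begin{Proposition}\label{tails}
Let $p$ and $\eta$ be as in Proposition~\ref{radius}. There is $R_0=R_0(p,\Delta)$ with the following property. Let $\GG$ be planar with degrees at most $\Delta$. Suppose that, for some $R\ge R_0$, all balls of radius $R$ have at most $n=\lfloor R^{2+\eta}\rfloor$ sites. Then
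\[
P_p(|C(x)|\ge t)\le e^{1-t/n}\qquad\text{for all }x\in\GG,\ t>0 .
\]
\end{Proposition}

\begin{proof}
Put $r=\lceil n^{1/2-\eta}\rceil$. Since $(2+\eta)(1/2-\eta)<1$, we can choose $R_0$ so that $4r+1\le R$ and $n\ge\max\{n_0,8\}$. Call a site $s$ \emph{long} if a black path inside $\BB(s,r)$ joins it to a site at distance $r$. By Proposition~\ref{radius}, applied to this ball, $s$ is long with probability at most $n^{-2}$.

Suppose that $|C(x)|>kn$ for an integer $k\ge1$. Then every site of $C(x)$ is long. Choose a maximal subset of $C(x)$ that contains $x$ and has mutual distances greater than $2r$. The balls of radius $2r$ around its sites cover $C(x)$. Hence it has more than $k$ elements, and it is connected in the graph that joins sites at distance at most $4r+1$. In that graph, it contains a connected set of $k$ sites that includes $x$.

This auxiliary graph has degrees at most $n$, so at most $(en)^k$ of its connected sets of size $k$ contain $x$. Sites at mutual distances greater than $2r$ are long independently. Thus
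\[
P_p(|C(x)|>kn)\le(en)^kn^{-2k}\le e^{-k}.
\]
This also holds for $k=0$. Take $k=\lceil t/n\rceil-1$.
\end{proof}

\begin{Remark}
The proof applies equally to infinite graphs. Every infinite planar graph of growth $V$ with $\dim V\le2$ therefore has $p_c\ge1/2$, and its cluster sizes have uniformly exponential tails at each $p<1/2$.
\end{Remark}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $p'=(p+1/2)/2$, and let $\eta$ be the exponent of Proposition~\ref{radius} for $p'$. It has the form $c\,(1/2-p)^C$. If $\dim V<2+\eta$, there is $R\ge R_0(p',\Delta)$ with $V(R)\le R^{2+\eta}$. Proposition~\ref{tails} then gives $n=n(V,p)$ such that, on every screen of growth $V$,
\begin{equation}\label{tail}
P_{p'}(|C(x)|\ge t)\le e^{1-t/n}.
\end{equation}

(1) Under $\mathbf H_0$, each site is black with probability at most $p'$. Hence $\alpha\le Me^{1-\phi/n}$. For $\phi\ge6n\log M$ this is at most $e^{-\phi/(2n)}$.

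(2) We look only at clusters of the square $\QQ$. By monotonicity, we may assume that its sites are white with probability exactly $p$. We use the sprinkling argument of \citet{ACCFR}. Turn each black site white independently with probability $\zeta=(p'-p)/(1-p)$, so that sites become white with probability $p'$. Put $a=1/(2n\log(1/\zeta))$.

If some top--bottom path has fewer than $a\rho$ black sites, it becomes white with conditional probability at least $\zeta^{a\rho}$. Such a path has at least $\rho$ sites. By \eqref{tail} with the colours exchanged, the probability that it exists is at most
\[
\zeta^{-a\rho}\,\rho^3e^{1-\rho/n}=\rho^3e^{1-\rho/(2n)}.
\]
The same bound holds for left--right paths.

Suppose now that every path between opposite sides has at least $a\rho$ black sites. By (P3), no set of fewer than $a\rho$ sites meets all black left--right paths. By Menger's theorem there are at least $a\rho$ disjoint black left--right paths, each with at least $\rho$ sites. By (P3) there is also a black top--bottom path, and it meets all of them. Thus $T\ge a\rho^2$. If $K_1^2\ge1/a$, we conclude that
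\[
\beta\le2\rho^3e^{1-\rho/(2n)} .
\]
Since $\rho\ge K_1$, this is at most $e^{-\rho/(4n)}$ when $K_1$ is large enough.
\end{proof}

\section{Loss of power in dimension greater than two}

\begin{Theorem}\label{converse}
For every $\gamma>2$ there are constants $A,a,\sigma_0>0$ and connected screens of growth $Ar^\gamma$, with $M_k\to\infty$ sites, such that the following holds. The $k$-th screen carries an object containing a square of side at least $M_k^a$. For standard normal $\eps(s)$, every $\sigma\ge\sigma_0$ and every choice of critical sizes $\phi_k$, the errors of the Maximum Cluster Test satisfy $\alpha+\beta\to1$.
\end{Theorem}

\begin{Remark}
If $\dim V>2$, then $V(r)$ is at least a constant multiple of $r^\gamma$ for some $\gamma>2$. So the conclusion of Theorem~\ref{main} holds for all $p<1/2$ and all constant multiples of $V$ \emph{if and only if} $\dim V\le2$.
\end{Remark}

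We build reliable connections from unreliable ones by repeated substitution, as in \citet{MS}. Critical pieces of the triangular lattice keep the volume nearly quadratic. Additional spacers prevent the volume from accumulating near the branching sites.

\begin{proof}
\emph{Step 1: the skeleton.} Fix an integer $h>1/(\gamma-2)$. For an integer $m\ge2$, put
\[
y=2^{-9}m^{-2},\qquad b=\lceil64\log(1/y)\rceil,\qquad E=4bm^2 .
\]
Since $b=O(\log m)$, we can fix $m$ so large that
\begin{equation}\label{choice}
(3bm)^{1/h}E\le m^\gamma .
\end{equation}

A \emph{branch} between a left terminal $s$ and a right terminal $t$ consists of a rhombus of $m\times m$ sites of the triangular lattice and four further sites $s',s'',t',t''$. It has the bonds of the rhombus, two \emph{stubs} $ss'$ and $tt'$, and two \emph{spacers} $s's''$ and $t't''$. It also has \emph{fan bonds} from $s''$ to each site on the left side of the rhombus, and from $t''$ to each site on the right side. There are at most $4m^2$ bonds in all. The \emph{skeleton} consists of $b$ branches in parallel between the same two terminals.

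Let the nonterminal sites be black with probability $1/2-y$, and let the bonds fail with probability at most $y$, all independently. With fair colours and no failures, a branch connects the terminals with probability $1/32$, because the rhombus is crossed with probability $1/2$. By coupling, it now does so with probability at least
\[
1/32-(m^2+4+4m^2)y\ge1/64 .
\]
So the skeleton fails to connect its terminals with probability at most $(63/64)^b\le y$.

\emph{Step 2: substitution.} Define networks $G_k(i,j)$ of \emph{level} $k$, for integers $i,j\ge0$. A network of level zero is a single bond. For $k\ge1$, take the skeleton, keep its stubs, and replace
\begin{itemize}
\item each rhombus bond by $G_{k-1}(0,0)$;
\item each left fan bond by $G_{k-1}(i+1,0)$, with left terminal $s''$;
\item each right fan bond by $G_{k-1}(0,j+1)$, with right terminal $t''$;
\item each left spacer by $G_{\min\{hi,k-1\}}(0,0)$, and each right spacer by $G_{\min\{hj,k-1\}}(0,0)$.
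\end{itemize}
We call the stubs and the substituted networks the \emph{parts} of $G_k(i,j)$.

By induction, $G_k(i,j)$ is connected and planar, with both terminals on the outer face. It has at most $E^k$ bonds, and its terminals are at distance at least $m^k$. Say that it \emph{works} if its terminals are joined by a path whose inner sites are black. The parts have disjoint sets of nonterminal sites. So Step~1 and induction show that, under $P_{1/2-y}$, every network works with probability at least $1-y$.

\emph{Step 3: growth near a terminal.} Fix $l\ge1$. Let $N(k,i)$ be the largest number, over $j$, of sites of $G_k(i,j)$ at distance less than $m^l$ from the left terminal. Put $U=2E^{l+h}$ and $i_0=\lceil l/h\rceil$. For $k\le l+h$ we have $N(k,i)\le U$.

Let $k>l+h$. A path shorter than $m^l$ cannot traverse a part of level at least $l$. It therefore stops in a left fan part at the latest, and already in a left spacer if $i\ge i_0$. Hence
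\[
N(k,i)\le
\begin{cases}
1+bU+bm\,N(k-1,i+1), & i<i_0,\\
1+b\,N(\min\{hi,k-1\},0), & i\ge i_0 .
\end{cases}
\]
Since $hi_0\le l+h$, we have $N(k,i_0)\le1+bU$ for all $k$. Downward induction on $i$ gives $N(k,i)\le(3bm)^{i_0-i+1}U$ for all $k$ and all $i\le i_0$. The second line of the recursion then covers $i>i_0$. By \eqref{choice},
\begin{equation}\label{terminal}
N(k,i)\le(3bm)^{i_0+2}U\le A_1m^{\gamma l}\qquad\text{for all }k,i,
\end{equation}
where $A_1$ depends only on $m$ and $h$. The same bound holds at right terminals.

\emph{Step 4: growth everywhere.} Let $v$ be a site of a network $G$, let $r\ge1$, and take the least $l$ with $m^l>2r$. Consider the nested sequence of networks that starts with a bond at $v$ and ends with $G$, each being a part of the next. Take the last member that has a terminal $s$ in $\BB(v,r)$.

If this member is $G$, then $\BB(v,r)\subset\BB(s,2r)$ and \eqref{terminal} applies. Otherwise the ball contains no terminal of the next member $G'$, and so lies inside $G'$. Every site of the ball is joined to $s$, a skeleton site of $G'$, by a path of length at most $2r$ inside the ball. Within the part of $G'$ that contains it, this site is therefore at distance at most $2r$ from a terminal. There are at most $E$ parts, so in both cases
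\[
|\BB(v,r)|\le2EA_1m^{\gamma l}\le2EA_1(2mr)^\gamma .
\]

\emph{Step 5: the screens.} Let $\rho_k=\lfloor m^{k/3}\rfloor$. Join a terminal of $G_{2k}(0,0)$, by a path with $k$ inner sites, to a corner of a triangular-lattice rhombus with $(\rho_k+1)^2$ sites. This is the $k$-th screen, and the new rhombus is the object. By Step~4, the screens have growth $Ar^\gamma$ for some $A$. Also $M_k=O(E^{2k})$, so $\rho_k\ge M_k^a$ for some $a>0$ and all large $k$. We discard the other values of $k$.

Choose $\sigma_0$ with $P(\sigma_0\eps>1/2)=1/2-y$, and let $\sigma\ge\sigma_0$. Use the same noise under both hypotheses, so that the two colourings agree outside the object. The network $G_{2k}(0,0)$ contains at least $m^k$ networks of level $k$ with disjoint sets of nonterminal sites. With probability tending to one, one of them works and the connecting path has a white inner site.

On one side of this white site, the two colourings agree and contain a cluster of at least $m^k-1$ sites. On the other side there are at most $(\rho_k+1)^2+k$ sites, which is less than $m^k-1$ for large $k$. So $T$ has the same value under both hypotheses with probability tending to one. Hence $\alpha+\beta\to1$ for every choice of $\phi_k$.
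\end{proof}

\section{Detection algorithm}

The circle packings appear only in the proofs. To carry out the test, one thresholds the picture at $1/2$ and searches the black sites depth first, stopping when a cluster of size $\phi$ is found or all clusters are exhausted. This uses only the lists of neighbours. Since a planar graph has fewer than $3M$ bonds, it takes $O(M)$ steps.

The constant $K_0$ depends on the noise and on $V$, and we have not optimized it. It is not needed for consistency. Choose any $\phi=\phi(M)$ with $\phi/\log M\to\infty$. By Theorem~\ref{main}, this one test is consistent on all screens of growth $V$ with $\dim V\le2$, for all noise satisfying \eqref{noise} with a fixed $p<1/2$, against all objects containing squares of side $\rho$ with $\rho^2/\phi\to\infty$.

\section*{Appendix}

The first lemma triangulates a planar graph without shortening the distances from a given site.

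\begin{Lemma}\label{triangulate}
Let $\HH$ be a connected planar graph with at least three sites and degrees at most $\Delta$, where $\Delta\ge3$, and let $x\in\HH$. Then $\HH$ is a subgraph of a simple triangulation $\TT$ of the sphere with at most $(1+\Delta)|\HH|$ sites and degrees at most $4\Delta$, such that every new site has a neighbour in $\HH$, and $d_\TT(x,v)=d_\HH(x,v)$ for all $v\in\HH$.
\end{Lemma}

\begin{proof}
Draw $\HH$ on the sphere and put $g=d_\HH(x,\cdot)$. To preserve the distances, it suffices to extend $g$ so that it changes by at most one along every new bond.

Consider a face with boundary walk $w_0,\dots,w_k=w_0$. Here $k\ge3$, and we start the walk at a minimum of $g$. Insert a new cycle $u_0,\dots,u_k=u_0$, join $u_i$ to $w_i$ and $w_{i+1}$, and put $g(u_i)=g(w_i)$. It remains to triangulate the polygon bounded by the new cycle.

Call $[i,j]$ an \emph{excursion} if $j\ge i+2$ and $g(u_i)=g(u_j)<g(u_l)$ for $i<l<j$. Two excursions are nested or have disjoint interiors. For each excursion draw the chord $u_iu_j$, unless its ends coincide or are already joined. These chords do not cross, and each site is an end of at most two of them.

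Inside an excursion whose ends have value $t$, every site of value at least $t+2$ is interior to a smaller excursion. So the region directly inside the excursion has only the values $t$ and $t+1$ on its boundary. The sites interior to no excursion all have the minimum value. Hence $g$ varies by at most one on each region. Triangulate each region by a zigzag, which adds at most two diagonals at each of its sites.

Do this in every face. A new site lies in at most three regions, so its degree is at most $4+2+6\le4\Delta$. The old degrees are tripled. The number of new sites is twice the number of bonds of $\HH$, which is at most $\Delta|\HH|$.
\end{proof}

The next lemma and its proof are due to \citet[Section~2.1]{OpenAI}, where the graph is the dual of a simple triangulation. We repeat the argument because we also need vertices of degree one and two.

Let $\Gamma$ be a finite connected graph drawn on the sphere, with degrees at most three. Let $\xi$ be a uniformly random subgraph with all degrees even; it is a union of disjoint cycles. A \emph{label} is a pair $(L,K)$, where $L$ is a cycle and $K$ is a component of the topological space $\Gamma\setminus L$. For functions on labels, put
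\[
\langle \Phi,\Psi\rangle=\sum_{(L,K)}P(L\subset\xi)\,\Phi(L,K)\overline{\Psi(L,K)} .
\]
For an edge $e$, let $H_e(L,K)$ be $1$ if the interior of $e$ lies in $K$, and $0$ otherwise. At a vertex $t$ of degree three, denote the edges by $e(t,0),e(t,1),e(t,2)$ in counterclockwise order.

\begin{Lemma}\label{orth}
Let $J_{t,j}$ be real numbers with $\sum_jJ_{t,j}=0$ at each vertex $t$ of degree three. Then
\[
\Bigl\|\sum_{t,j}J_{t,j}H_{e(t,j)}\Bigr\|^2\le\frac23\sum_{t,j}J_{t,j}^2 .
\]
\end{Lemma}

\begin{proof}
Put $\omega=e^{2\pi i/3}$ and $Z_t=\sum_j\omega^jH_{e(t,j)}$. We can write $J_{t,j}=\operatorname{Re}(c_t\omega^j)$ with $|c_t|^2=\frac23\sum_jJ_{t,j}^2$. The function in the lemma is then $\operatorname{Re}\sum_tc_tZ_t$. So it suffices to show that the $Z_t$ are orthogonal and have norm at most one.

If $t\notin L$, the three edges at $t$ lie in one component, and $Z_t(L,K)=0$ for all $K$. If $t\in L$, then $Z_t(L,K)$ has modulus one for one $K$ and vanishes for the others. Thus $\|Z_t\|^2$ is the probability that $t$ lies on a cycle of $\xi$.

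Let $t\ne u$. Subdivide $e(t,j)$ at a point $a_j$ close to $t$, and $e(u,k)$ at a point $b_k$ close to $u$. Subgraphs with odd degree exactly at $a_j$ and $b_k$ are as numerous as even subgraphs. Each consists of a path from $a_j$ to $b_k$ and of cycles, all disjoint. A cycle $L$ can occur in one of them only if some path joins $a_j$ to $b_k$ in $\Gamma\setminus L$. In that case, symmetric difference with this path is a bijection between the even subgraphs containing $L$ and the odd ones containing $L$. It follows that $\langle H_{e(t,j)},H_{e(u,k)}\rangle$ is the expected number of cycles in a uniform subgraph that is odd exactly at $a_j$ and $b_k$.

Generate these nine random subgraphs from one uniform subgraph $\xi'$ that is odd exactly at $t$ and $u$, by taking symmetric differences with the segments $ta_j$ and $ub_k$. Let $n_{jk}$ be the resulting number of cycles. We check that $\sum_{j,k}\omega^{j-k}n_{jk}=0$ for every $\xi'$.

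If $t$ or $u$ has degree one in $\xi'$, then $n_{jk}$ does not depend on the corresponding index, and the sum vanishes. Otherwise both have degree three, and there are two cases.
\begin{itemize}
\item One path joins $t$ to $u$, and a cycle passes through each of them. Then $n_{jk}$ is a function of $j$ plus a function of $k$, and the sum vanishes.
\item Three paths join $t$ to $u$. By planarity, they match the index $j$ with the index $l-j$ modulo $3$, for some $l$. Then $n_{jk}$ is a constant plus $\mathbf 1\{k\equiv l-j\}$, and the sum is $\sum_j\omega^{2j-l}=0$.
\end{itemize}
Taking expectations gives $\langle Z_t,Z_u\rangle=0$.
\end{proof}

The last lemma uses the notation of Proposition~\ref{crossing}.

\begin{Lemma}\label{slit}
Suppose that no bond joins $A$ to $B$, that $f=0$ on $A$ and that $f=1$ on $B$. Fix a crossing $\pi_0$. Under $P_{1/2}$, the probability that some black crossing avoids the inner sites of $\pi_0$ is at most $11\,\EE(f)$.
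\end{Lemma}

\begin{proof}
Let $S$ be the tree formed by $\pi_0$ and spanning trees of $A$ and $B$. Orient $\pi_0$ from $A$ to $B$. In the dual graph of $\TT$, cut every edge that crosses $S$ into two pendant edges. The result is connected, because $S$ has no cycle. The faces of the sites of $S$ merge into one face.

On the left of $\pi_0$, join the free ends belonging to the first and last bonds of $\pi_0$ by a new edge running closely along $\pi_0$. Do the same on the right. The new edges cross only bonds incident to inner sites of $\pi_0$. Call the resulting graph $\Gamma$. The merged face is now divided into a face $O$ containing $S$, a face $O_-$ on the left, and a face $O_+$ on the right. The left halves of the edges dual to $\pi_0$ lie on the boundary of $O_-$, and the right halves lie on the boundary of $O_+$. All other faces correspond to the sites outside $S$.

Colour the faces of $\Gamma$ fairly and independently. The edges between different colours form a uniform even subgraph $\xi$. If $t$ is a triangle of $\TT$ whose $j$-th side runs counterclockwise from $u$ to $v$, put $J_{t,j}=f(v)-f(u)$. These numbers sum to zero at each $t$, and their squares sum to $2\EE(f)$. By Lemma~\ref{orth}, the function $\Phi=\sum_{t,j}J_{t,j}H_{e(t,j)}$ satisfies
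\begin{equation}\label{bessel}
\|\Phi\|^2\le\tfrac43\,\EE(f).
\end{equation}
The two terms belonging to an uncut edge cancel, and bonds inside $A$ or $B$ have coefficient zero. Only the halves of the edges dual to $\pi_0$ remain. Their coefficients sum to $1$ on the left and to $-1$ on the right.

Suppose that there is a black crossing as in the statement, that $O$ is black, and that $O_-$ and $O_+$ are white. The crossing and a path in $S$ form a simple closed curve $\Sigma$ that contains $\pi_0$. This curve meets only black faces and edges between black faces. It is therefore disjoint from $\xi$, and the closures of $O_-$ and $O_+$ lie on opposite sides of it.

A generic curve from the white face $O_-$ to $\Sigma$ crosses $\xi$ an odd number of times. So some cycle $L$ of $\xi$ separates $O_-$ from $\Sigma$. This cycle lies on the same side of $\Sigma$ as $O_-$. The boundary of $O_+$ is connected and avoids $L$, so it lies in one component $K$ of $\Gamma\setminus L$. No edge on the boundary of $O_-$ lies in $K$, because $L$ separates the two faces. Hence $\Phi(L,K)=-1$.

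Now $\|\Phi\|^2$ is the expected sum of $\Phi(L,K)^2$ over the labels with $L\subset\xi$. It is therefore at least $1/8$ times the probability in the statement. By \eqref{bessel}, that probability is at most $\frac{32}3\EE(f)\le11\,\EE(f)$.
\end{proof}

\end{document}
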